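# Exact posterior rates for matrix Langevin mixtures under anisotropic smoothness on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures of matrix Langevin distributions give consistent posteriors for densities on the Stiefel manifold $V_{p,d}$. We determine how fast they learn when $d\ge3$ and the true density is bounded away from zero, with a separate Hölder smoothness along each plane rotation of the frame. The minimax rate is governed by a shortest-path metric on the axes of the frame. For priors with Weibull-type tails on the concentration parameters, we find the exact worst-case contraction exponents of the location and location-scale models of Lin, Rao and Dunson. For $p\ge2$ and almost every smoothness vector, both models miss the minimax rate by a power of the sample size, because of the shape of the kernel. A location mixture of suitable Fisher–Bingham kernels, with gamma priors on the concentrations, attains the minimax rate up to logarithms on all these classes at once.

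## 1. Introduction

A distribution of orthonormal frames can vary quickly under some rotations of the frame and slowly under others. The plane of an orbit may be sharply determined while the position of the perihelion in that plane is diffuse. The same holds for a principal subspace and the eigenvectors inside it. A nonparametric model should exploit such structure without being told about it.

Lin, Rao and Dunson (2013), building on Bhattacharya and Dunson (2010, 2012), proposed Dirichlet process mixtures of matrix Langevin kernels for data of this kind. They established weak consistency for a location model and a location-scale model, and Hellinger consistency for the first under a tail condition. Their kernel has one concentration parameter for each column. In Euclidean space, Gaussian mixtures adapt to anisotropic smoothness at nearly the minimax rate (Shen, Tokdar and Ghosal, 2013), and one might expect the same here.

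We show that this expectation fails, compute the loss, and remove it. We work with anisotropic Hölder classes of densities bounded away from zero, in fixed dimension $d\ge3$, and with priors on the concentrations that have Weibull-type tails.

1. The minimax rate is determined by a shortest-path problem (Theorem 2.1). It differs from the Euclidean formula because rotations do not commute.
2. The exact exponents of the two Langevin models are determined by a different problem, in which edges are covered by weights on vertices (Theorem 3.1). For $p\ge2$ they are strictly smaller than the minimax exponent for almost every smoothness vector (Corollary 3.2). The obstruction already appears in approximation by finite mixtures (Theorem 3.3).
3. Allowing a concentration parameter for each pair of axes gives a location mixture that is adaptively minimax up to logarithms, for instance under gamma priors (Theorem 3.4).

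Rates on compact manifolds have been obtained by Hendriks (1990), Kerkyacharian, Nickl and Picard (2012), Castillo, Kerkyacharian and Picard (2014), and Klopp and Noskov (2026). These works measure regularity through the Laplace operator, which does not distinguish directions. Berenfeld, Rosa and Rousseau (2022) treat Gaussian mixtures for densities with different smoothness along and across a submanifold of Euclidean space. Canale and De Blasi (2017) give upper bounds for Gaussian location-scale mixtures that contain an extra term from the prior on the scales. A similar term occurs below, with a matching lower bound. The principle that smoothness passes to commutators goes back to Hörmander (1967), and our anisotropic balls are of the type studied by Nagel, Stein and Wainger (1985).

The main difficulty is the lower bound for location-scale mixtures, in which different components are smooth along different, noncommuting rotations. We construct one finite difference operator that nearly annihilates all such components but detects the true density. It comes from localization in the group ring of a nilpotent group.

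Section 2 defines the smoothness classes and gives the minimax rate. Section 3 describes the models and their contraction rates. Section 4 specializes to orientations of orbits. The proofs are in the appendix.

## 2. Geometry and smoothness on the Stiefel manifold

Fix $d\ge3$ and $1\le p\le d$. Let $V=V_{p,d}=\{X\in\mathbb R^{d\times p}:X^TX=I_p\}$, and let $J$ consist of the first $p$ columns of $I_d$. Every $X\in V$ equals $QJ$ for some $Q\in O(d)$. We identify functions on $V$ with functions on $O(d)$ that are invariant under right multiplication by $K=\{\mathrm{diag}(I_p,O):O\in O(d-p)\}$. On both spaces $\lambda$ is the invariant probability measure. Densities are taken with respect to $\lambda$, and $d_H$ is the Hellinger distance.

Write $R_Uf(Q)=f(QU)$, so that $R_UR_{U'}=R_{UU'}$. Put
$$E_{ij}=e_ie_j^T-e_je_i^T,\qquad \mathcal E=\{(i,j):i\le p,\ i<j\le d\}.$$
The set $\mathcal E$ has $m=\dim V$ elements. For $j\le p$, right multiplication by $\exp(tE_{ij})$ rotates columns $i$ and $j$ in their plane. For $j>p$, it tilts column $i$ out of the span of the frame.

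A *smoothness vector* is a family $\beta=(\beta_e)_{e\in\mathcal E}$ of positive numbers in which, for each $i$, the entries $\beta_{ij}$ with $j>p$ are equal. This is natural because those directions are conjugate under $K$. For $L>1$, let $\mathcal F(\beta,L)$ be the set of continuous densities on $V$ such that $L^{-1}\le f\le L$ and
$$\|(R_{\exp(tE_e)}-I)^{r_e}f\|_\infty\le L|t|^{\beta_e}\qquad(e\in\mathcal E,\ t\in\mathbb R),\tag{2.1}$$
where $r_e=\lfloor\beta_e\rfloor+1$. No condition is placed on mixed derivatives.

Regard $\mathcal E$ as the edge set of an undirected graph on $\{1,\dots,d\}$, and give the edge $e$ length $1/\beta_e$. For $(i,j)\in\mathcal E$, let $\omega_{ij}$ be the length of a shortest path from $i$ to $j$. Set
$$D_*=\sum_{e\in\mathcal E}\omega_e,\qquad \bar\omega=\max_{e\in\mathcal E}\omega_e,\qquad \underline\omega=\min_{e\in\mathcal E}\omega_e .$$
Throughout, $X_1,\dots,X_n$ are independent with density $f_0$.

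**Theorem 2.1.** *For every smoothness vector $\beta$ and every $L>1$,*
$$\inf_{\hat f}\ \sup_{f_0\in\mathcal F(\beta,L)}E_{f_0}\,d_H^2(\hat f,f_0)\asymp n^{-2/(2+D_*)}.$$

The Euclidean formula would have $\sum_e1/\beta_e$ in place of $D_*$. The improvement occurs because (2.1) forces smoothness $1/\omega_e\ge\beta_e$ along $E_e$.

## 3. Bayesian nonparametric models

For $G\in V$ and $\kappa=\mathrm{diag}(\kappa_1,\dots,\kappa_p)$ with $\kappa_j\ge0$, the matrix Langevin kernel is the density
$$g(X,G,\kappa)\propto\exp\{\mathrm{tr}(\kappa G^TX)\}\propto\exp\Big\{-\frac12\sum_{j=1}^p\kappa_j\|x_j-g_j\|^2\Big\},\tag{3.1}$$
where $x_j$ and $g_j$ are the columns of $X$ and $G$. Let $P_0$ be a probability measure on $V$ with a density bounded away from zero. Let $\pi_\kappa$ make the concentration parameters independent with a common density $\pi$. We assume that, for some $\tau,c_1,c_2>0$ and all large $t$,
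$$\pi(t)\ge e^{-c_1t^\tau},\qquad\int_t^\infty\pi(u)\,du\le e^{-c_2t^\tau}.\tag{3.2}$$
Gamma priors and exponential priors truncated from below have $\tau=1$. A Weibull prior has $\tau$ equal to its shape parameter.

Fix $\alpha>0$. The *location model* is
$$f(X)=\int g(XH,G,\kappa)\,P(dG),\qquad P\sim\mathrm{DP}(\alpha P_0),\quad\kappa\sim\pi_\kappa,\tag{3.3}$$
with $P,\kappa,H$ independent. Here $H$ is either fixed at $I_p$, as in Lin, Rao and Dunson (2013), or uniform on $O(p)$. The second choice allows a general Langevin parameter $G\kappa H^T$. The *location-scale model* is
$$f(X)=\int g(X,G,\kappa)\,P(dG\,d\kappa),\qquad P\sim\mathrm{DP}(\alpha\,P_0\otimes\pi_\kappa).\tag{3.4}$$
We write $\Pi$ for the prior on $f$ and $\Pi_n$ for the posterior.

### 3.1. Posterior contraction

We say that a prior has *exact exponent* $\gamma$ on $\mathcal F(\beta,L)$ if the following two statements hold.

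**(U)** For some constant $C$,
$$\sup_{f_0\in\mathcal F(\beta,L)}E_{f_0}\Pi_n\big(d_H(f,f_0)>n^{-\gamma}\log^Cn\big)\to0 .$$

**(L)** For every $\gamma'>\gamma$ there is an $f_0\in\mathcal F(\beta,L)$, not depending on $n$, with
$$E_{f_0}\Pi_n\big(d_H(f,f_0)\le n^{-\gamma'}\big)\to0 .$$

Call $a\in[0,\infty)^d$ a *cover* if $a_j=0$ for $j>p$ and $\max(a_i,a_j)\ge\omega_{ij}$ for all $(i,j)\in\mathcal E$. Define
$$D_L=\min_{a\text{ a cover}}\ \sum_{(i,j)\in\mathcal E}\max(a_i,a_j).\tag{3.5}$$

**Theorem 3.1.** *Use the kernel (3.1) and assume (3.2). For every $\beta$ and $L>1$, the prior has exact exponent $1/(2+D)$ on $\mathcal F(\beta,L)$, where*
$$D=\max\{D_L,\,2\tau\bar\omega\}\ \text{ in model (3.3)},\qquad D=D_L+2\tau\bar\omega\ \text{ in model (3.4)}.$$

**Corollary 3.2.** *One has $(d-1)\bar\omega\le D_*\le D_L\le m\bar\omega$. Equality $D_L=D_*$ holds if and only if some cover satisfies $\omega_{ij}=\max(a_i,a_j)$ on $\mathcal E$. If $p\ge2$, then $D_L>D_*$ for Lebesgue almost every smoothness vector. For those vectors both models miss the minimax rate by a power of $n$, whatever the value of $\tau$.*

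To see where (3.5) comes from, note that the kernel has width about $(\kappa_i+\kappa_j)^{-1/2}$ along $E_{ij}$, with $\kappa_j=0$ for $j>p$. It can be narrow along one rotation only by being narrow along every rotation that moves one of the two axes. The mixture then needs too many components. The next result states this without reference to a prior.

**Theorem 3.3.** *Let $\mathcal M_N$ be the set of mixtures of at most $N$ kernels (3.1), each with its own $G$ and $\kappa$. There is a constant $C$ such that, for all large $N$, every $f_0\in\mathcal F(\beta,L)$ lies within $L^1$ distance $N^{-1/D_L}\log^CN$ of $\mathcal M_N$. For every $0<D'<D_L$, some $f_0\in\mathcal F(\beta,L)$ has $L^1$ distance at least $N^{-1/D'}$ from $\mathcal M_N$ for all large $N$.*

**Remark 3.1.** Let $p<d$. Take $\beta_{ij}=s$ for $j>p$ and $\beta_{ij}=s'\ge s$ for $j\le p$. Then $D_*=p(d-p)/s+\binom p2/s'$, while $D_L=m/s$. As $s'\to\infty$, the minimax exponent tends to that of a problem of dimension $p(d-p)$, the dimension of the Grassmannian. The Langevin mixtures gain nothing. For $p=d-1$ the ratio $D_L/D_*$ tends to $d/2$.

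**Remark 3.2.** The Weibull priors suggested by Lin, Rao and Dunson (2013) for Hellinger consistency have $\tau>(p+2)dp$. Then $2\tau\bar\omega>m\bar\omega\ge D_*$, so they are suboptimal for every $\beta$.

### 3.2. An adaptive kernel

Let $\kappa=(\kappa_{ij})_{0\le i\le p,\,1\le j\le p}$ have nonnegative entries, and define
$$g(X,G,\kappa)\propto\exp\Big\{-\frac12\sum_{j=1}^p\Big[\sum_{i=1}^p\kappa_{ij}(g_i^Tx_j-\delta_{ij})^2+\kappa_{0j}\|(I-GG^T)x_j\|^2\Big]\Big\}.\tag{3.6}$$
The parameters $\kappa_{0j}$ are omitted when $p=d$. This is a member of the Fisher–Bingham family on $V$ (Kume, Preston and Wood, 2013). It reduces to (3.1) when $\kappa_{ij}=\kappa_j$ for all $i$.

**Theorem 3.4.** *Use the kernel (3.6) in model (3.3), and assume (3.2) with $\tau\le(d-1)/2$. Then (U) holds with the minimax exponent $\gamma=1/(2+D_*)$ for every $\beta$ and $L>1$. If $H$ is uniform on $O(p)$, the same bound holds uniformly over the densities $X\mapsto f_0(XH_0)$ with $f_0\in\mathcal F(\beta,L)$ and $H_0\in O(p)$.*

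The prior does not depend on $n$, $\beta$, $L$ or $H_0$, and gamma priors are allowed.

**Remark 3.3.** We do not identify the logarithmic factors. We also do not treat Langevin mixtures in which each component has its own matrix $H$.

## 4. Orientations of orbits

The orientation of an elliptical orbit can be recorded as a point of $V_{2,3}$. Take $x_1$ towards the perihelion and $x_2$ perpendicular to it in the orbital plane. Then $E_{12}$ moves the perihelion within the plane, while $E_{13}$ and $E_{23}$ tilt the plane. Solving (3.5) gives
$$D_*=\omega_{12}+\omega_{13}+\omega_{23},\qquad D_L=2\bar\omega+\min(\omega_{13},\omega_{23}).$$
The table lists the exponents for $\tau=1$. Its last column applies to the truncated exponential prior that Lin, Rao and Dunson (2013) used for near-Earth objects.

| $(\beta_{12},\beta_{13},\beta_{23})$ | Minimax, and kernel (3.6) | Langevin location | Langevin location-scale |
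|---|---|---|---|
| $(2,2,2)$ | $2/7$ | $2/7$ | $2/9$ |
| $(10,2,2)$ | $10/31$ | $2/7$ | $2/9$ |
| $(2,2,10)$ | $10/31$ | $10/31$ | $10/41$ |
| $(2,\tfrac12,2)$ | $1/4$ | $2/9$ | $2/13$ |

The second and third rows are the same statistical problem with the three axes relabelled. The Langevin rate therefore depends on which two axes are recorded. When one $\omega_e$ is strictly larger than the other two, as in the last row, no choice of axes makes it minimax.

## 5. Appendix

Constants $c,C>0$ do not depend on $n$, on the scale $h\in(0,1]$, or on the particular member of $\mathcal F(\beta,L)$. The Frobenius norm is $\|\cdot\|$. For skew-symmetric $A$, let $\partial_Au(Q)=\frac d{dt}u(Qe^{tA})|_{t=0}$.

### 5.1. Anisotropic balls

Extend any family $v=(v_e)_{e\in\mathcal E}$ of positive numbers to a symmetric $d\times d$ array, with $v_{ij}=0$ if $i=j$ or $i,j>p$. Call $v$ *admissible* if this array satisfies the triangle inequality. Then $v_{ij}$ is the same for all $j>p$. Examples are $\omega$ and, for a cover $a$, the family $v^a_{ij}=\max(a_i,a_j)$. Write $D(v)$, $\underline v$ and $\bar v$ for the sum, minimum and maximum of $v$ over $\mathcal E$.

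For admissible $v$ and a $d\times d$ or $d\times p$ matrix $B$, define
$$|B|_h^2=\sum_{i,j}h^{-2v_{ij}}B_{ij}^2 .$$
The triangle inequality gives $|BB'|_h\le|B|_h|B'|_h$. Consequently, estimates for matrix power series in this norm are uniform in $h$. On square matrices the norm is invariant under transposition and under multiplication by $K$ on either side.

Let $\|u\|_{k,h}$ be the supremum of $\|\partial_{A_1}\cdots\partial_{A_l}u\|_\infty$ over $0\le l\le k$ and $|A_i|_h\le1$. We have $R_{e^A}-I=\int_0^1R_{e^{tA}}\partial_A\,dt$ and $\partial_AR_U=R_U\partial_{U^{-1}AU}$. Hence, for bounded $|A_l|_h$,
$$\|(R_{e^{A_1}}-I)\cdots(R_{e^{A_k}}-I)u\|_\infty\le C\|u\|_{k,h}\prod_l|A_l|_h.\tag{5.1}$$

For $G=QJ$, put $\varrho_h(X,G)=|Q^TX-J|_h$. This does not depend on the choice of $Q$. The *ball* of radius $\epsilon$ about $G$ is $\{X:\varrho_h(X,G)\le\epsilon\}$.

**Lemma 5.1.** *There is $\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$. Only the constants in (c) and (d) depend on $\epsilon$.*

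*(a) If $\varrho_h(Y,J)\le\epsilon$, then $Y=e^AJ$ for a skew-symmetric $A$ with $|A|_{h'}\le C\epsilon(h/h')^{\underline v}$ for all $h'\in[h,1]$.*

*(b) Any two points $X,X'$ of a ball of radius $\epsilon$ satisfy $\varrho_h(X,X')\le C\epsilon$.*

*(c) The set $\{U\in O(d):|U-I|_h\le\epsilon\}$ and every ball of radius $\epsilon$ have measure of order $h^{D(v)}$. A maximal $\epsilon$-separated subset of $V$ has of order $h^{-D(v)}$ points.*

*(d) There are functions $\chi_G:V\to[0,1]$, all left translates of one another, such that $\chi_G=1$ where $\varrho_h(\cdot,G)\le\epsilon/2$, $\chi_G=0$ where $\varrho_h(\cdot,G)\ge\epsilon$, and $\|\chi_G\|_{k,h}\le C_k$ for every $k$.*

*Proof.* (a) Since $Y_{jj}>0$, we have $1-Y_{jj}\le\sum_{i\ne j}Y_{ij}^2$. Comparing entries gives $|Y-J|_{h'}\le C\epsilon(h/h')^{\underline v}$. Let
$$B=[\,Y,\ (I-YY^T)e_{p+1},\dots,(I-YY^T)e_d\,],\qquad U=B(B^TB)^{-1/2}.$$
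Then $U$ is orthogonal, $UJ=Y$, and $|B-I|_{h'}\le C|Y-J|_{h'}$. The power series for the inverse square root and the logarithm give the claim with $A=\log U$.

(b) By (a), $X=Qe^AJ$ and $X'=Qe^{A'}J$ with $|A|_h,|A'|_h\le C\epsilon$. Then $\varrho_h(X,X')\le|e^{-A'}e^A-I|_h\le C\epsilon$.

(c) In exponential coordinates the first set lies between two ellipsoids of volume of order $h^{D(v)}$. The preimage in $O(d)$ of the ball about $J$ contains that set. By (a), it is contained in $\{e^Ak:|A|_h\le C\epsilon,\ k\in K\}$. On differences of elements of $K$, the norm $|\cdot|_h$ is the Frobenius norm. So boundedly many right translates of a set of the first type cover the preimage. The last assertion follows from (b) by comparing volumes, after decreasing $\epsilon_0$.

(d) Take $\chi_G=\chi(\varrho_h(\cdot,G)^2/\epsilon^2)$ with a fixed smooth cutoff $\chi$. We may assume $G=J$. If $UJ$ lies in the support, then $|U|_h\le C$ by (a). The derivatives of $U\mapsto UJ$ are $UA_1\cdots A_lJ$, and these are bounded in $|\cdot|_h$. The chain rule finishes the proof. ∎

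Suppose $v\le\omega$, and let $\Psi$ be a sum of disjointly supported functions $\pm\chi_G$. Since $v_e\le1/\beta_e$, part (d) gives
$$\|(R_{\exp(tE_e)}-I)^{r_e}\Psi\|_\infty\le C\min\{1,(|t|h^{-1/\beta_e})^{r_e}\}.\tag{5.2}$$

### 5.2. A multiscale decomposition and the minimax rate

Fix an integer $r$ with $r\underline\omega\ge3$. Since $\underline\omega=1/\max_e\beta_e$, we have $r\ge r_e$ for all $e$.

**Lemma 5.2.** *Let $v\ge\omega$ be admissible. There is $b>1$ such that, with $h_j=b^{-j}$, every $f\in\mathcal F(\beta,L)$ can be written as $f=\sum_{j\ge0}f^{(j)}$ with $\|f^{(j)}\|_{r,h_j}\le Ch_j$.*

*Proof.* **Step 1: an iteration.** Suppose that uniformly bounded linear operators $T_h$ satisfy
$$\|f-T_hf\|_\infty\le Ch,\qquad\|(I-T_{h'})T_hu\|_\infty\le C(h'/h)^3\|u\|_\infty\quad(h'\le h).\tag{5.3}$$
Put $u_0=f$ and $u_{j+1}=(I-T_{h_j})u_j$. Then $u_j=f-\sum_{i<j}T_{h_i}u_i$, so
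$$\|u_{j+1}\|_\infty\le Ch_j+C\sum_{i<j}(h_j/h_i)^3\|u_i\|_\infty .$$
If $\|u_i\|_\infty\le Mbh_i$ for $i\le j$, the right side is at most $Ch_j+CMh_jb/(b^2-1)$. This is at most $Mh_j=Mbh_{j+1}$ when $b$ and $M$ are large. By induction,
$$f=\sum_jT_{h_j}u_j,\qquad\|u_j\|_\infty\le Ch_j.\tag{5.4}$$

**Step 2: smoothing along one rotation.** Fix a small $\delta_0>0$. Choose a smooth $\psi$ supported in $(\delta_0,2\delta_0)$, with integral one and vanishing moments of orders $1,\dots,r-1$. Set
$$S_h^{e,w}=\int\psi(t)R_{\exp(th^wE_e)}\,dt.$$
Say that $f$ has *index $w$ along $e$* if $\|(R_{\exp(tE_e)}-I)^rf\|_\infty\le C|t|^{1/w}$ for all $t$. A bounded function of index $w$ has every larger index.

Whitney's inequality (DeVore and Lorentz, 1993) says that a continuous function on an interval differs from some polynomial of degree less than $r$ by at most $C_r$ times the supremum of its $r$th differences. If $f$ has index $w$ along $e$, this inequality and Taylor's formula give, respectively,
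$$\|(I-S_h^{e,w})f\|_\infty\le Ch,\qquad\|(I-S_h^{e,w})u\|_\infty\le Ch^{rw}\|\partial_{E_e}^ru\|_\infty.\tag{5.5}$$

A product of such operators has the form
$$T^\varphi u(Q)=\int\varphi(t)u(Q\gamma(t))\,dt,\qquad\gamma(t)=e^{t_1A_1}\cdots e^{t_qA_q}.$$
Let $B_l(t)=(\partial\gamma/\partial t_l)\gamma^{-1}$. If $A=\sum_lc_l(t)B_l(t)$ on $[\delta_0,2\delta_0]^q$, integration by parts gives
$$\partial_AT^\varphi=T^{\tilde\varphi},\qquad\tilde\varphi=-\sum_l\partial(c_l\varphi)/\partial t_l.\tag{5.6}$$
Suppose the $c_l$ and their derivatives are bounded uniformly in $h$. Iterating (5.6) then bounds repeated derivatives of $T^\varphi u$ in such directions $A$ by $C\|u\|_\infty$. We also use the identity
$$I-S_1\cdots S_q=\sum_lS_1\cdots S_{l-1}(I-S_l).\tag{5.7}$$

**Step 3: indices add along paths.** Let $i,j,k$ be distinct. Suppose $f$ has indices $w,w'\ge\underline\omega$ along $(i,j)$ and $(j,k)$. Take $T_h=S_h^{ij,w}S_h^{jk,w'}S_h^{ij,w}$, and put $\theta=t_1h^w$ and $\phi=t_2h^{w'}$. In the basis $h^wE_{ij}$, $h^{w'}E_{jk}$, $h^{w+w'}E_{ik}$,
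$$B_1=(1,0,0),\qquad B_2=(0,\ \cos\theta,\ h^{-w}\sin\theta),$$
$$B_3=(\cos\phi,\ h^{w-w'}\sin\theta\sin\phi,\ -h^{-w'}\cos\theta\sin\phi).$$
These entries and their $t$-derivatives are uniformly bounded. The determinant is $-h^{-w'}\sin\phi$, which is bounded away from zero because $t_2\ge\delta_0$. Thus (5.6) applies to all three basis elements. With (5.5) and (5.7), this proves (5.3) on $C(O(d))$. By (5.4),
$$\|(R_{\exp(tE_{ik})}-I)^rf\|_\infty\le C\sum_lh_l\min\{1,(|t|h_l^{-w-w'})^r\}\le C|t|^{1/(w+w')}.$$
Applying this along shortest paths shows that $f$ has index $\omega_e$, and hence index $v_e$, along every $e\in\mathcal E$.

**Step 4: smoothing in all directions.** On $C(V)$ define
$$T_h=\Big(\int_KR_k\,dk\Big)\prod_{i<j\le d}S_h^{ij,v_{ij}},\tag{5.8}$$
with the factors in any fixed order. The matrices $A_l=h^{v_{ij}}E_{ij}$ form an orthogonal basis of the skew-symmetric matrices for $|\cdot|_h$, each of norm $\sqrt2$. Submultiplicativity gives $|B_l(t)-A_l|_h\le C\delta_0$ and uniform bounds on the derivatives of $B_l$. For small $\delta_0$, therefore, (5.6) applies to every $A$ with $|A|_h\le1$.

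Conjugation by $K$ preserves $|\cdot|_h$, so $\|T_hu\|_{r,h}\le C\|u\|_\infty$. The factors with $i,j>p$ fix $C(V)$. Hence (5.5) and (5.7) again give (5.3), and we take $f^{(j)}=T_{h_j}u_j$. ∎

**Proof of Theorem 2.1.** Take $v=\omega$ and $h=n^{-1/(2+D_*)}$. In (5.8) we have $|\partial\gamma/\partial t_l-A_l|_h\le C\delta_0$. So $\gamma$ is injective on the cube, with Jacobian of order $h^{D_*}$. It follows that $T_h$ has an integral kernel $k_h$ on $V$ with
$$|k_h|\le Ch^{-D_*},\qquad\int|k_h(X,Y)|\,\lambda(dY)\le C.$$
The estimator $n^{-1}\sum_ik_h(\cdot,X_i)$ has bias $O(h)$ and variance $O(h^{-D_*}/n)=O(h^2)$. Project it in $L^2$ onto the convex set of densities with values in $[L^{-1},L]$. On that set $d_H$ is comparable to the $L^2$ distance, which proves the upper bound.

For the lower bound, Lemma 5.1 supplies $2M\asymp h^{-D_*}$ disjointly supported functions $\chi_l$ with equal integrals and $\int\chi_l^2\asymp h^{D_*}$. By (5.2), for small $c$ the densities
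$$1+ch\sum_{l\le M}\sigma_l(\chi_{2l-1}-\chi_{2l}),\qquad\sigma\in\{\pm1\}^M,$$
belong to $\mathcal F(\beta,L)$. Changing one sign gives squared Hellinger distance of order $c^2h^{2+D_*}=c^2/n$. Assouad's lemma (Tsybakov, 2009, Chapter 2) bounds the risk below by a constant times $M/n\asymp h^2$. ∎

**Proof of Corollary 3.2.** Let $\omega_{ij}=\bar\omega$. Each of the other $d-2$ indices $k$ satisfies $\omega_{ik}+\omega_{kj}\ge\bar\omega$, so $D_*\ge(d-1)\bar\omega$. The inequality $D_L\ge D_*$ and its equality case follow from (3.5). The cover $a_1=\dots=a_p=\bar\omega$ gives $D_L\le m\bar\omega$.

If $p\ge2$ and $D_L=D_*$, two of $\omega_{12},\omega_{13},\omega_{23}$ coincide. Merge the indices larger than $p$ into one vertex. The edge lengths $1/\beta_e$ of the resulting graph are free parameters. Simple paths with different pairs of endpoints have different edge sets. A coincidence therefore places $(1/\beta_e)$ in one of finitely many hyperplanes. The last assertion follows from Theorems 2.1 and 3.1. ∎

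### 5.3. Upper bounds

For the kernel (3.6), take $v=\omega$. For (3.1), take $v=v^a$, where $a$ attains the minimum in (3.5). Truncating $a$ at $\bar\omega$, we may assume $\bar v=\bar\omega$. Thus $D(v)$ equals $D_*$ in the first case and $D_L$ in the second.

Write either kernel as $e^{-\Phi}/Z(\kappa)$, where $-\Phi$ is the last exponent in (3.1) or the exponent in (3.6). Since $\Phi\le C\|\kappa\|\,\|X-G\|^2$,
$$Z(\kappa)\ge c(1+\|\kappa\|)^{-m}.\tag{5.9}$$

The next proof adapts the bias correction of Kruijer, Rousseau and van der Vaart (2010) and the moment matching of Ghosal and van der Vaart (2007).

**Proposition 5.3.** *Let $h$ be small and $\Lambda=\log^2(1/h)$. For each $f_0\in\mathcal F(\beta,L)$ there is a mixture $f^*$ of at most $Ch^{-D(v)}\Lambda^{dp}$ kernels with $\|f^*-f_0\|_\infty\le Ch$. The kernels have a common $\kappa$, whose parameters lie in $[\Lambda,\Lambda h^{-2\bar\omega}]$.*

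*Proof.* For (3.6), take $\kappa_{ij}=\Lambda h^{-2v_{ij}}$ and $\kappa_{0j}=\Lambda h^{-2v_{dj}}$. Then $\Phi=\Lambda\varrho_h^2/2$.

For (3.1), take $\kappa_j=\Lambda h^{-2a_j}$. Let $G=QJ$ and $Y=Q^TX$, with columns $y_j$. For $i\ne j$ we have $|Y_{ij}|\le\|y_j-e_j\|$. If $i\le p$, we also have $|Y_{ij}|=|(e_i-y_i)^Ty_j|\le\|y_i-e_i\|$. Conversely, $\|y_j-e_j\|^2\le2\sum_{i\ne j}Y_{ij}^2$ when $Y_{jj}\ge0$. So for both kernels
$$\Phi\ge c\Lambda\varrho_h^2\ \text{ everywhere},\qquad\Phi\le C\Lambda\ \text{ where }\varrho_h\le1.\tag{5.10}$$
By (5.9), for fixed $\epsilon>0$ the kernel is $O(h)$ uniformly on $\{\varrho_h\ge\epsilon\}$.

Let $\mathcal Gu(X)=\int g(X,G,\kappa)u(G)\lambda(dG)$. By left invariance and Fubini's theorem, $g(J,\cdot,\kappa)$ is a probability density. If $Y$ has this density and $U$ is a measurable choice of orthogonal matrix with $UJ=Y$, then $\mathcal G=E\,R_U$ on $C(V)$. With independent copies of $U$,
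$$(I-\mathcal G)^kf_0=E\,(I-R_{U_1})\cdots(I-R_{U_k})f_0 .$$
By Lemma 5.1(b), $\varrho_h(Y,J)\le\epsilon_0$ outside an event of probability $O(h)$. When this holds we take $U=e^A$ as in Lemma 5.1(a). Lemma 5.2 and (5.1) give
$$\|(I-\mathcal G)^kf_0\|_\infty\le Ch+C\sum_jh_j\min\{1,(h/h_j)^{k\underline v}\}\qquad(1\le k\le r).$$
The right side tends to zero with $h$, and it is $O(h)$ for $k=r$. Put $q=\sum_{k=0}^{r-1}(I-\mathcal G)^kf_0$. This function has integral one, and it is positive for small $h$ because $f_0\ge1/L$. Moreover $\mathcal Gq=f_0-(I-\mathcal G)^rf_0=f_0+O(h)$.

It remains to discretize $q$. Partition $V$ into $O(h^{-D(v)})$ cells, each inside a ball of small fixed radius $\epsilon$. Let $\ell=\lceil C_1\Lambda\rceil$. By Carathéodory's theorem, on each cell we can replace $q\,d\lambda$ by a positive measure with at most $(2\ell+1)^{dp}$ atoms, preserving the integrals of all polynomials in $G$ of degree at most $2\ell$.

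Fix $X$ and a cell. If $\varrho_h(X,G)\ge\epsilon$ throughout the cell, the kernel is $O(h)$ there. Otherwise Lemma 5.1(b) gives $\varrho_h(X,G)\le1$ throughout the cell, so $0\le\Phi\le C\Lambda$. For large $C_1$, the Taylor polynomial of $e^{-\Phi}$ of degree $\ell$ in $\Phi$ then has error at most $e^{-\ell}$, and $e^{-\ell}/Z(\kappa)=O(h)$. On $V$ the function $\Phi$ is a polynomial in $G$ of degree at most two, so the integral of the Taylor polynomial is preserved. In both cases the error is $O(h)$ times the mass of the cell. Summing over cells completes the proof. ∎

Choosing $h$ in terms of $N$ proves the first assertion of Theorem 3.3.

We use two standard facts. Let $\mathcal K(\epsilon)$ be the set of $f$ for which $\int f_0\log(f_0/f)$ and $\int f_0\log^2(f_0/f)$ are both at most $\epsilon^2$. Suppose that $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$ and
$$\Pi(\mathcal K(\epsilon_n))\ge e^{-n\epsilon_n^2}.\tag{5.11}$$

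**(F1)** Let $\epsilon_n'\ge\epsilon_n$. Suppose a set of prior probability at least $1-e^{-5n\epsilon_n^2}$ is covered by at most $\exp\{n(\epsilon_n')^2\}$ Hellinger balls of radius $\epsilon'_n$. Then $E_{f_0}\Pi_n(d_H(f,f_0)>C\epsilon_n')\to0$, uniformly over the $f_0$ satisfying (5.11).

**(F2)** If $\Pi(\mathcal A_n)=o(e^{-3n\epsilon_n^2})$, then $E_{f_0}\Pi_n(\mathcal A_n)\to0$.

See Ghosal and van der Vaart (2017, Theorems 8.9 and 8.20 and their proofs). The use of (F2) for lower bounds follows Castillo (2008).

**Proof of (U) in Theorem 3.1, and of Theorem 3.4.** Let $D=\max\{D(v),2\tau\bar\omega\}$ in model (3.3), and $D=D(v)+2\tau\bar\omega$ in model (3.4). The weights of $P$ can be written as $W_l=\xi_l\prod_{i<l}(1-\xi_i)$, with independent $\xi_l\sim\mathrm{Beta}(1,\alpha)$. The variable $-\log\sum_{l>M}W_l$ is gamma distributed with shape $M$ and rate $\alpha$. Hence
$$\Pi\Big(\sum_{l>M}W_l>z\Big)\le\Big(\frac{e\alpha\log(1/z)}M\Big)^M\le e^{-M}\quad\text{if }M\ge e^2\alpha\log(1/z).\tag{5.12}$$

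Let $f^*$ from Proposition 5.3 have $N$ components. Write its weights in stick-breaking form, with last variable equal to one. Require the first $N$ variables $\xi_l$, the first $N$ atoms, and any common parameters to lie within $h^{C_2}$ of their values in $f^*$.

By (5.9), the kernels and their Lipschitz constants in the parameters are at most $h^{-C}$. So for large $C_2$ we have $f=f'+f''$, where $\|f'-f_0\|_\infty\le Ch$, $f''\ge0$ and $\int f''\le h^2$. Then $f\ge f_0/2$ and $d_H(f,f_0)\le Ch$, which implies $f\in\mathcal K(Ch)$.

Each requirement on a stick-breaking variable, a location or $H$ has probability at least $h^C$. By (3.2), each requirement on $\kappa$ has probability at least $h^C\exp(-C\Lambda^\tau h^{-2\tau\bar\omega})$. The latter occurs once in (3.3) and $N$ times in (3.4). Therefore
$$-\log\Pi(\mathcal K(Ch))\le h^{-D}\log^C(1/h).$$
Taking $h=n^{-1/(2+D)}$ proves (5.11), uniformly over the class, with $\epsilon_n=n^{-1/(2+D)}\log^Cn$.

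Let $M=\lceil6n\epsilon_n^2\rceil$. Consider the mixtures with $\sum_{l>M}W_l\le1/n$ whose first $M$ components have $\|\kappa\|\le n^{2/\tau}$. By (3.2) and (5.12), the complement has prior probability at most $e^{-5n\epsilon_n^2}$. On this set the logarithms of the first $M$ kernels are $n^C$-Lipschitz in their parameters. Discretizing $O(M)$ parameters gives a Hellinger $Cn^{-1/2}$-net with at most $e^{CM\log n}$ elements. Now (F1) proves (U) with $\gamma=1/(2+D)$.

In Theorem 3.4 we have $2\tau\bar\omega\le(d-1)\bar\omega\le D_*$, so $D=D_*$. For its last assertion, require $H$ to lie near $H_0$ instead of $I_p$. ∎

### 5.4. A common multiple of difference operators

If the rotations commuted, a product of difference operators would nearly annihilate every function that is smooth along at least one of them. The next lemma provides a substitute for this product. It is an instance of the localization theory of McConnell (1968) and Smith (1971), and we include a proof.

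Let $\Gamma$ be the free nilpotent group of class $s$ on generators $x_e$, $e\in\mathcal E$, and let $\mathcal R=\mathbb R[\Gamma]$. Abelianization $x\mapsto\bar x\in\mathbb Z^m$ extends to a ring homomorphism $\mathcal R\to\mathbb R[\mathbb Z^m]$.

**Lemma 5.4.** *For all $r,s\ge1$ there is a finite sum $\nu=\sum_xc_xx\in\mathcal R$ such that $\nu\in\mathcal R(x_e-1)^r$ for every $e\in\mathcal E$, and $\sum_{x:\bar x=0}c_x=1$.*

*Proof.* Let $\mathcal S$ be the set of elements with nonzero image in $\mathbb R[\mathbb Z^m]$. It is closed under products, since that ring is a domain. Call a left module *torsion* if each of its elements is killed by an element of $\mathcal S$. This property passes to quotients and extensions. We claim that $\mathcal R/\mathcal Ra$ is torsion for every $a\in\mathcal S$.

Refine the lower central series to normal subgroups $1=\Gamma_0\subset\dots\subset\Gamma_q=[\Gamma,\Gamma]$, where $\Gamma_l$ is generated by $\Gamma_{l-1}$ and an element $z_l$ that is central modulo $\Gamma_{l-1}$. Let $M_l=\mathbb R[\Gamma/\Gamma_l]\big/\mathbb R[\Gamma/\Gamma_l]a$. The module $M_q$ is killed by $a$.

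Suppose $M_l$ is torsion, and write $M=M_{l-1}$ and $t=z_l-1$. Multiplication by $t$ is an endomorphism of $M$, and $M/tM=M_l$. Each $t^kM/t^{k+1}M$ is a quotient of $M/tM$, so every $M/t^kM$ is torsion.

Fix $y\in M$. The submodules $N_k=\{y'\in M:t^ky'\in\mathcal Ry\}$ increase with $k$. The real group ring of a finitely generated nilpotent group is Noetherian (Hall, 1954), so $N_k=N_{k+1}$ for some $k$. Choose $c\in\mathcal S$ and $y'\in M$ with $cy=t^{k+1}y'$. Then $y'\in N_k$, so $t^ky'=c'y$ for some $c'\in\mathcal R$. Thus $(c-tc')y=0$, and $c-tc'\in\mathcal S$. Hence $M$ is torsion, and descending induction proves the claim.

It follows that $\bigoplus_e\mathcal R/\mathcal R(x_e-1)^r$ is torsion. An element $\nu\in\mathcal S$ that kills $(1,\dots,1)$ lies in all the required left ideals. Multiplying it on the left by a group element and a scalar gives the normalization. ∎

### 5.5. Lower bounds

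From now on $g$ is the Langevin kernel. Fix $\eta\in(0,1/3)$; constants may depend on it. Put
$$\zeta=\eta\underline\omega,\qquad v_e=(1-\eta)\omega_e+\zeta,\qquad N=\lfloor h^{-(1-2\eta)D_L}\rfloor .$$
Then $v$ is admissible, $v\le\omega$ and $\underline v=\underline\omega$. Choose integers $r$ and $s$ with $r\zeta\ge3$ and $s\underline\omega\ge2D_L+2$.

Let $\mathfrak p$ be the span of the $E_e$, $e\in\mathcal E$. The matrices $A_e=h^{v_e}E_e/\sqrt2$ form an orthonormal basis of $\mathfrak p$ for $|\cdot|_h$. If $\{i,j\}$ and $\{j,k\}$ are edges, then $v_{ik}\le v_{ij}+v_{jk}-\zeta$. Hence
$$|AB|_h\le h^\zeta|A|_h|B|_h\qquad(A,B\in\mathfrak p).\tag{5.13}$$

Order the concentrations as $\kappa_{(1)}\ge\dots\ge\kappa_{(p)}$, and let
$$\Theta=\prod_{j\le p}(1+\kappa_{(j)})^{(d-j)/2}.$$
Call a component *narrow* if both $\kappa_{(1)}\ge h^{-2(1-\eta)\bar\omega}$ and $\Theta\ge h^{-(1-\eta)D_L}$.

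**Lemma 5.5.** *Let $g(X)=g(XH,G,\kappa)$. The following hold as $h\to0$, uniformly in the parameters.*

*(a) If $g$ is narrow, it has mass at most $h^2$ outside a set of measure $o(1/N)$.*

*(b) Otherwise $\kappa_{(1)}\le h^{-2D_L}$, and $\|\partial_A^rg\|_1\le Ch^2$ for some $A\in\mathfrak p$ with $|A|_h=1$ that does not depend on $G$. If $H=I_p$, then $A$ can be taken to be one of the $A_e$.*

*Proof.* (a) Since $d\ge3$, we have $\Theta\ge1+\kappa_{(1)}$. By (5.9), the mass outside $\{\Phi\le C_1\log\Theta\}$ is at most $C\Theta^{m-C_1}$, which is at most $h^2$ for large $C_1$. On this set, column $j$ of $XH$ is within $C\{\log\Theta/(1+\kappa_j)\}^{1/2}$ of $g_j$.

Reveal the columns of a uniform frame in decreasing order of concentration. The $j$th is conditionally uniform on a sphere of dimension $d-j$. The set therefore has measure at most $C(\log\Theta)^{m/2}/\Theta=o(1/N)$.

(b) The bound on $\kappa_{(1)}$ follows from $\Theta\ge\kappa_{(1)}$ and $D_L\ge\bar\omega$. Put $\Sigma=JH\kappa H^TJ^T$. Choose $Q_0\in O(d)$ with $Q_0J=GH^T$. For $X=QJ$ and $U=Q_0^TQ$,
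$$\Phi=\mathrm{tr}\{\Sigma(I-U)\}=\tfrac12\|\Sigma^{1/2}(U-I)\|^2,$$
$$\partial_A^k\Phi=-\mathrm{tr}(\Sigma A^k)-\mathrm{tr}\{\Sigma^{1/2}(U-I)A^k\Sigma^{1/2}\}\qquad(k\ge1).$$
Let $\sigma(A)=\|A\|+\|A\Sigma^{1/2}\|$. The first trace vanishes for $k=1$ and has modulus at most $\sigma(A)^k$ for $k\ge2$. The second has modulus at most $\sqrt{2\Phi}\,\sigma(A)^k$. Hence $|\partial_A^rg|\le C\sigma(A)^r(1+\Phi)^{r/2}g$. By (5.9), $\int_{\Phi>t}g\le C(1+\|\kappa\|)^me^{-t}$. So
$$\|\partial_A^rg\|_1\le C\sigma(A)^r\log^{r/2}(2+\|\kappa\|).$$
Since $r\zeta\ge3$, it suffices to find $A\in\mathfrak p$ with $|A|_h=1$ and $\sigma(A)\le Ch^\zeta$.

For $l=p,p-1,\dots,1$, we choose an index $i_l\le p$ and a vector $u_{i_l}$ as follows. The columns of $JH$ belonging to $\kappa_{(l)},\dots,\kappa_{(p)}$ span a space of dimension $p-l+1$. This space contains a nonzero vector that vanishes at $i_{l+1},\dots,i_p$. Scale it so that a coordinate of largest modulus equals $1$. Call that coordinate $i_l$ and the vector $u_{i_l}$, and set $\kappa'_{i_l}=\kappa_{(l)}$. For $j>p$, set $u_j=e_j$ and $\kappa'_j=0$. If $H=I_p$, we can take $u_j=e_j$ and $\kappa'_j=\kappa_j$ for $j\le p$.

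Then $\|u_j\|\le C$ and $u_j^T\Sigma u_j\le C\kappa'_j$. For $(i,j)\in\mathcal E$, the matrix $B=u_iu_j^T-u_ju_i^T$ lies in $\mathfrak p$. At least one of $(u_i)_j$ and $(u_j)_i$ vanishes, so $B_{ij}=1$. Thus
$$|B|_h\ge h^{-v_{ij}},\qquad\sigma(B)\le C(1+\kappa_i'+\kappa_j')^{1/2}.$$

Suppose that $\max(\kappa'_i,\kappa'_j)\ge h^{-2(1-\eta)\omega_{ij}}$ on every edge. Then $1+\kappa'_j=h^{-2(1-\eta)a_j}$ defines a cover $a$. Since $\sum_{\mathcal E}\max(a_i,a_j)=\sum_{j\le p}(d-j)a_{(j)}$, the component would be narrow. So the inequality fails on some edge. For that edge, $A=B/|B|_h$ has $\sigma(A)\le Ch^\zeta$. ∎

**Proposition 5.6.** *There are $b>1$, $c>0$ and $f_0\in\mathcal F(\beta,L)$ with the following property for $h=b^{-j}$ and all large $j$. Let $f$ be a countable mixture of densities $g(XH_l,G_l,\kappa_l)$, in which either every $H_l=I_p$ or all pairs $(\kappa_l,H_l)$ are equal. Suppose that, after at most $N$ narrow components are set aside, the other narrow components have total weight at most $h^2$. Then $\|f-f_0\|_1\ge ch$.*

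*Proof.* **Step 1: test operators.** Take $\nu=\sum_xc_xx=\nu_e(x_e-1)^r$ from Lemma 5.4. Fix a word in the generators for each group element that occurs in $\nu$ or in some $\nu_e$. Let $\delta\in(0,1)$ be a constant chosen below. Substituting $U_e=e^{\delta A_e}$ for $x_e$ turns each word $x$ into an orthogonal matrix $U_x$. Put
$$\mathcal T_0=\sum_xc_xR_{U_x}.$$

We have $\|U_e-I\|\le Ch^{\underline\omega}$. For orthogonal matrices, the group commutator satisfies $\|[U,U']-I\|\le2\|U-I\|\,\|U'-I\|$. Two words that are equal in $\Gamma$ differ by a product of conjugates of commutators of weight $s+1$ and their inverses. For two such fixed words, the matrices therefore differ by $O(h^{s\underline\omega})$. Consequently, for every $e$,
$$\mathcal T_0=\mathcal T'_e\,(R_{U_e}-I)^r+\sum c'\,(R_U-R_{U'}),\qquad\|U-U'\|\le Ch^{2D_L+2}.\tag{5.14}$$
Here the sum has a fixed number of terms with fixed coefficients, and $\mathcal T'_e$ is bounded on $L^1$ and $L^\infty$ uniformly in $h$.

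We also use $\mathcal T_A=(I-R_{e^{\delta A}})^r$ for $A\in\mathfrak p$ with $|A|_h=1$. Call $\mathcal T_0$ and the $\mathcal T_A$ the *test operators at scale $h$*. Each annihilates constants. Each has the form $\sum_xc_xR_{U_x}$, with boundedly many terms and bounded coefficients. Expanding the exponentials and using (5.13) gives
$$|U_x-I-\delta A_x|_h\le Ch^\zeta,\qquad A_x=0\ \text{ or }\ 1\le|A_x|_h\le C_0,\qquad\sum_{x:A_x=0}c_x=1,\tag{5.15}$$
with $A_x\in\mathfrak p$. Indeed, $A_x=\sum_e\bar x_eA_e$ for $\mathcal T_0$, and $A_x$ runs over $0,A,\dots,rA$ for $\mathcal T_A$. The constant $C_0\ge1$ does not depend on $\delta$.

**Step 2: a density detected by every test operator.** Choose a maximal $\epsilon_0$-separated set $\{Q_lJ\}$ at scale $h$. By Lemma 5.1(b), we can fix $\delta\le1/C_0$, independently of $h$, so that the balls of radius $2C_0\delta$ about these points are disjoint. Let $\epsilon=\delta/10$, and define
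$$\Psi_h=\sum_l\chi_{Q_lJ},\qquad\mathcal C_h=\bigcup_l\{Q_lU:|U-I|_h\le\epsilon/4\}\subset O(d),$$
using the functions of Lemma 5.1(d) with radius $\epsilon$. By Lemma 5.1(c), $\lambda(\mathcal C_h)\ge c$.

Let $Q=Q_lU\in\mathcal C_h$, with $h$ small. Then $\varrho_h(QU_xJ,Q_lJ)=|(UU_x-I)J|_h$. If $A_x=0$, this is at most $\epsilon/2$. If $A_x\ne0$, it lies in $[\delta/2,2C_0\delta]$, because $|A_xJ|_h\ge|A_x|_h/\sqrt2$. So $\Psi_h(QU_x)$ equals $1$ in the first case and $0$ in the second. By (5.15), every test operator $\mathcal T$ satisfies
$$\mathcal T\Psi_h=1\quad\text{on }\mathcal C_h.\tag{5.16}$$

For $h'\ge h$ and $A\in\mathfrak p$, we have $|A|_{h'}\le(h/h')^{\underline\omega}|A|_h$. Also, $\Psi_{h'}$ has Lipschitz constant at most $Ch^{-\bar\omega}$. By (5.1) and (5.14),
$$\|\mathcal T\Psi_{h'}\|_\infty\le C(h/h')^2.\tag{5.17}$$

With $h_i=b^{-i}$ and $b\ge2$, define
$$f_0=1+c_0\sum_{i\ge1}h_i\Big(\Psi_{h_i}-\int\Psi_{h_i}\,d\lambda\Big).$$
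Apply a test operator at scale $h=h_j$. By (5.17), the terms with $i<j$ contribute at most $Cc_0h/b$. The terms with $i>j$ obey the same bound because $\mathcal T$ is bounded. Here $C$ does not depend on $b$. Fix $b$ large. Then (5.16) gives
$$\mathcal Tf_0\ge c_0h/2\quad\text{on }\mathcal C_h\tag{5.18}$$
for every test operator and all large $j$. Since $r_e>\beta_e$, summing (5.2) over the scales shows that $f_0\in\mathcal F(\beta,L)$ when $c_0$ is small.

**Step 3: the mixture is not detected.** If every $H_l=I_p$, take $\mathcal T=\mathcal T_0$. Let $g$ be a component that is not narrow. Use (5.14) with the edge $e$ supplied for this component by Lemma 5.5(b). For nearby $U$ and $U'$ we have $\|R_Ug-R_{U'}g\|_1\le C(1+\|\kappa\|)\|U-U'\|$. Hence
$$\|\mathcal Tg\|_1\le C\|\partial_{A_e}^rg\|_1+Ch^{-2D_L}h^{2D_L+2}\le Ch^2.$$

If instead $(\kappa,H)$ is common and the components are not narrow, take $\mathcal T=\mathcal T_A$ with $A$ from Lemma 5.5(b). The same bound holds for all components. If they are all narrow, take any test operator.

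Let $S$ be the union of the sets from Lemma 5.5(a) for the components set aside, so that $\lambda(S)=o(1)$. We can write $f=f_1+f_2+f_3$, where $f_1$ is the contribution of the components that are not narrow, $f_2$ is supported in $S$, and $\|f_3\|_1\le2h^2$. Then $\|\mathcal T(f_1+f_3)\|_1\le Ch^2$.

View $S$ as a subset of $O(d)$. The function $\mathcal Tf_2$ vanishes outside $S'=\bigcup_xSU_x^{-1}$. This union has boundedly many terms, so $\lambda(S')=o(1)$. By (5.18),
$$C\|f-f_0\|_1\ge\int_{\mathcal C_h\setminus S'}|\mathcal T(f-f_0)|\,d\lambda\ge ch-Ch^2 .$$
This proves the proposition. ∎

**Proof of the lower bound in Theorem 3.3.** Choose $\eta$ with $(1-2\eta)D_L>D'$. Given the number of components, take the largest $h=b^{-j}$ for which $h^{-(1-2\eta)D_L}$ is at least that number, and apply Proposition 5.6. ∎

**Proof of (L) in Theorem 3.1.** Take $f_0$ from Proposition 5.6, and let $\mathcal A_h=\{f:\|f-f_0\|_1<ch\}$. Put $t_h=h^{-2\tau(1-\eta)\bar\omega}$. By (3.2), a draw from $\pi_\kappa$ gives a narrow component with probability at most $e^{-ct_h}$ for small $h$.

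In model (3.3), the event $\mathcal A_h$ requires both that the common $\kappa$ be narrow and that $\sum_{l>N}W_l>h^2$. By (5.12),
$$\Pi(\mathcal A_h)\le\min\{e^{-ct_h},e^{-N}\}.$$

In model (3.4), let $M=\lceil h^{-D}\rceil$. The event $\mathcal A_h$ requires that $\sum_{l>M}W_l>h^2$ or that more than $N$ of the first $M$ components be narrow. Hence
$$\Pi(\mathcal A_h)\le e^{-M}+(Me^{-ct_h})^N.$$

In both models, therefore, $\Pi(\mathcal A_h)\le\exp(-ch^{-(1-2\eta)D})$ for small $h$. Choose $h=b^{-j}$ of order $n^{-1/\{(1-3\eta)(2+D)\}}$. Then $h^{-(1-2\eta)D}$ exceeds $n\epsilon_n^2$ by a power of $n$, where $\epsilon_n=n^{-1/(2+D)}\log^Cn$ is the sequence for which (5.11) was proved. By (F2), $E_{f_0}\Pi_n(\mathcal A_h)\to0$. Since $\|f-f_0\|_1\le Cd_H(f,f_0)$, statement (L) follows on choosing $\eta$ so small that $1/\{(1-3\eta)(2+D)\}<\gamma'$. ∎
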